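\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Role of Symmetrization in Constrained $\ell_1$ Minimization for Sparse Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CLIME estimator solves a linear program for each column of a precision matrix and then keeps the smaller, in magnitude, of the two estimates of each entry. It is shown that its spectral norm rate extends neither to the unsymmetrized solution nor to any weighted average that gives fixed positive weight to the larger estimate. The setting is $n$ Gaussian observations in dimension $p$, an $s$-sparse precision matrix with matrix $\ell_1$ norm at most $M$, and a tuning parameter $\lambda$ between constant multiples of $\sqrt{\log p/n}$ and $1/s$. When the eigenvalues lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$, CLIME has error $O(s\lambda)$. The worst-case error of the other estimators is $s^{\Theta(\log M)}\lambda$, provided that $M$ lies between a large constant and $s$ and that $p\ge s^{\log M}$. When the variances are bounded but the largest eigenvalue of the covariance matrix is not, as in the original theory, their worst-case error is of order $\sqrt p\,\lambda$ already for $s=5$ and a constant $M$. The same rates hold for a lasso-type column estimator.
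\end{abstract}

\noindent{\bf Keywords:} constrained $\ell_1$ minimization, Gaussian graphical model, lower bound, precision matrix, rate of convergence, spectral norm, symmetrization.

\section{Introduction}

A large precision matrix is often estimated one column at a time. Each column is a sparse vector, so the methods of high dimensional regression apply and the computations can be run in parallel. Applications such as discriminant analysis, however, use the estimate as an operator and need accuracy in the spectral norm. Accuracy of each column does not ensure this, because the errors of many columns may fall in the same row.

Let $X_1,\dots,X_n$ be independent copies of a $p$-variate Gaussian vector with covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$, and let
\[
\Sigma_n=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^T .
\]
Suppose that $\Omega$ is $s$-sparse, meaning that no row has more than $s$ nonzero entries, and that its absolute row sums are at most $M$. The CLIME estimator of Cai, Liu and Luo (2011) solves a linear program with tuning parameter $\lambda$ for each column. This produces two estimates of each off-diagonal entry, and the one of smaller magnitude is kept. When the variances are bounded, they obtained the spectral norm rate $M^2s\sqrt{\log p/n}$ with no irrepresentable condition.

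Later work improved the column estimators and retained a special symmetrization step. The adaptive procedure of Cai, Liu and Zhou (2016), which is minimax rate optimal over their parameter spaces, uses the same rule, as does the lasso-type estimator of Liu and Luo (2015). Yuan (2010) and Sun and Zhang (2013) project onto the symmetric matrices in the matrix $\ell_1$ norm. Both devices turn a bound on columns into a bound on rows. These analyses do not say whether such a device is needed by the estimator or only by the proof. One might expect a plain average of the two estimates to do equally well.

Known negative results concern other aspects of these methods. Sun and Zhang (2013) gave an example in which using one tuning parameter for all columns costs a factor of order $\sqrt s$. It is also well known that $\ell_1$ methods can select wrong variables; see Meinshausen and B\"uhlmann (2006), Zhao and Yu (2006) and, for precision matrices, Hein\"avaara et al.\ (2016). The spectral norm depends on a different quantity, namely the number of columns that select the \emph{same} wrong variable. We know of no earlier study of this quantity.

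In the present paper we bound it from above and below. For matrices with eigenvalues in $[1/\kappa,\kappa]$ and for $\sqrt{\log p/n}\lesssim\lambda\lesssim1/s$, its worst-case value is $s^{\Theta(\log M)}$. Here $\kappa>1$ is fixed, $M$ ranges from a large constant to $s$, and $p\ge s^{\log M}$. The worst-case spectral norm error of the unsymmetrized estimator and of the averaged estimator is accordingly $s^{\Theta(\log M)}\lambda$, while that of CLIME is $O(s\lambda)$. Thus arbitrarily high powers of $s$ occur with $M$ bounded and with condition number as close to one as desired. If $M$ is left unrestricted, the rate is $s^{\Theta(\log s)}\lambda$.

The assumptions of Cai, Liu and Luo (2011) allow $\|\Sigma\|_2$ to be large. In that setting we give a $5$-sparse example with error of order $\sqrt p\,\lambda$, the largest order compatible with the column bounds. In both settings we also construct models with $p=\lceil n^{1+\gamma}\rceil$, for any $0<\gamma<1/2$, on which CLIME is consistent and the other estimators are inconsistent for every choice of $\lambda$.

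The paper is organized as follows. Section \ref{sec:est} defines the estimators and Section \ref{sec:rate} gives their rates of convergence. Section \ref{sec:graph} treats the selected graph and describes the examples. Section \ref{sec:disc} discusses related ideas and remaining questions, and Section \ref{sec:proof} contains the proofs.

\section{Column Estimation and Symmetrization}\label{sec:est}

For a vector $x$, $|x|_q$ is its $\ell_q$ norm and $x_S$ is its restriction to $S$. For a matrix $B$, $|B|_\infty$ is the largest absolute entry, $\|B\|_2$ the spectral norm and $\|B\|_{L_1}$ the largest absolute column sum. We write $e_j$ for a coordinate vector, $\one$ for a vector of ones and $\one_S$ for the indicator of $S$. The entries of $\Sigma$ and $\Omega$ are $\sigma_{ij}$ and $\omega_{ij}$. The $j$th column of $\Omega$ is $\omega_j$, and its support is $S_j$.

Let $\hat\beta_j$ be a solution of
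\begin{equation}\label{lp}
\min|\beta|_1\quad\text{subject to}\quad|\Sigma_n\beta-e_j|_\infty\le\lambda ,
\end{equation}
and put $\hat\Omega_1=(\hat\beta_1,\dots,\hat\beta_p)=(\hat\omega^1_{ij})$. If there are several solutions, our results hold for every choice. For $i\le j$, order the pair $\hat\omega^1_{ij},\hat\omega^1_{ji}$ as $x,x'$ with $|x|\le|x'|$. For $0\le t\le1$, define the symmetric matrix $\hat\Omega^{(t)}$ by
\[
\hat\omega^{(t)}_{ij}=\hat\omega^{(t)}_{ji}=(1-t)x+tx' .
\]
Then $\hat\Omega^{(0)}$ is CLIME, $\hat\Omega^{(1/2)}=(\hat\Omega_1+\hat\Omega_1^T)/2$, and $\hat\Omega^{(1)}$ keeps the larger entry. Throughout the paper, $\tilde\Omega$ denotes either $\hat\Omega^{(t)}$ for a fixed $t\in(0,1]$, or $\hat\Omega_1$ itself. In the latter case we set $t=1$.

For $\kappa>1$ we consider the classes
\begin{align*}
\mathcal U(s,M,\kappa)&=\big\{\Omega\succ0:\ \Omega\text{ is $s$-sparse},\ \|\Omega\|_{L_1}\le M,\ \|\Omega\|_2\le\kappa,\ \max_i\sigma_{ii}\le\kappa\big\},\\
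\mathcal W(s,M,\kappa)&=\big\{\Omega\in\mathcal U(s,M,\kappa):\ \|\Sigma\|_2\le\kappa\big\}.
\end{align*}
The first lies within the exactly sparse, exponential-tail setting of Cai, Liu and Luo (2011). The second consists of its members with all eigenvalues in $[1/\kappa,\kappa]$. Except in Section \ref{sec:tuning}, the tuning parameter belongs to
\[
\Lambda(s,\kappa)=\Big[\,200C_0\kappa^2\sqrt{\frac{\log p}{n}},\ \frac1{7s}\,\Big],
\]
where $C_0$ is the absolute constant in (\ref{conc}) below. We assume that this interval is nonempty. Up to constants, it is the range in which $\lambda$ dominates the noise and $s\lambda$ is small.

\section{Rates of Convergence}\label{sec:rate}

``With high probability'' means with probability at least $1-C/p$ for an absolute constant $C$.

\subsection{Rates under bounded variances}

The first result is a benchmark, obtained from standard bounds on the columns.

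\begin{theorem}\label{th:bench}
Let $\Omega\in\mathcal U(s,M,\kappa)$. With high probability, for all $\lambda\in\Lambda(s,\kappa)$,
\[
\|\hat\Omega^{(0)}-\Omega\|_2\le24\kappa s\lambda
\qquad\text{and}\qquad
\|\tilde\Omega-\Omega\|_2\le12\kappa\sqrt{sp}\,\lambda .
\]
\end{theorem}

The second bound is no better than a bound in the Frobenius norm. Its dependence on $p$ is nevertheless sharp.

\begin{theorem}\label{th:sqrtp}
There is an absolute constant $M_*$ with the following property. For every $p\ge p_0(t)$ there is $\Omega\in\mathcal U(5,M_*,M_*)$ such that, with high probability, for all $\lambda\in\Lambda(5,M_*)$,
\[
\|\tilde\Omega-\Omega\|_2\ge\frac t{50}\sqrt p\,\lambda .
\]
\end{theorem}

On this class, replacing the smaller entry by the average changes the rate from $\sqrt{\log p/n}$ to $\sqrt{p\log p/n}$.

\subsection{Rates for well-conditioned matrices}

The covariance matrix in Theorem \ref{th:sqrtp} has an eigenvalue of order $p$. Our main result shows what happens when the eigenvalues are bounded. The factor $\sqrt p$ disappears, but the rate of CLIME is not recovered.

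\begin{theorem}\label{th:main}
For every $\kappa>1$ there are constants $c_1,C_1>0$ depending only on $\kappa$, and $M_0$ depending only on $\kappa$ and $t$, such that the following hold.

(i). Let $s,M\ge2$ and $\Omega\in\mathcal W(s,M,\kappa)$. With high probability, for all $\lambda\in\Lambda(s,\kappa)$,
\[
\|\tilde\Omega-\Omega\|_2\le s^{C_1\log M}\lambda .
\]

(ii). Let $M_0\le M\le s$ and $p\ge s^{\log M}$. There is $\Omega\in\mathcal W(s,M,\kappa)$ such that, with high probability, for all $\lambda\in\Lambda(s,\kappa)$,
\[
\|\tilde\Omega-\Omega\|_2\ge s^{c_1\log M}\lambda .
\]
\end{theorem}

\noindent{\bf Remark:} An $s$-sparse symmetric matrix with $\|\Omega\|_2\le\kappa$ has $\|\Omega\|_{L_1}\le\kappa\sqrt s$. For large $s$, the choice $M=s$ therefore imposes no $\ell_1$ constraint. Over all $s$-sparse matrices with eigenvalues in $[1/\kappa,\kappa]$, the worst-case error is thus $\exp\{\Theta(\log^2s)\}\lambda$ when $p\ge s^{\log s}$. In particular, no bound of the form $Cs^K\lambda$ holds for any fixed $K$.

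\subsection{Arbitrary tuning parameters}\label{sec:tuning}

The failure cannot be avoided by taking $\lambda$ outside $\Lambda(s,\kappa)$, even if $\lambda$ is chosen with knowledge of $\Omega$.

\begin{theorem}\label{th:tuning}
Let $0<\gamma<1/2$ and $p=\lceil n^{1+\gamma}\rceil$. There are constants $M=M(\gamma)$ and $c=c(\gamma,t)>0$ and, for large $n$, matrices
\[
\text{(i) }\ \Omega\in\mathcal U(5,M,M),\qquad\text{(ii) }\ \Omega\in\mathcal W(\lfloor n^\gamma\rfloor,M,M),
\]
for each of which the following holds with probability tending to one. For every $\lambda\ge0$ at which all $p$ programs (\ref{lp}) are feasible, $\|\tilde\Omega-\Omega\|_2\ge c$.
\end{theorem}

By Theorem \ref{th:bench}, CLIME is consistent on both sequences of models when $\lambda$ is a suitable multiple of $\sqrt{\log p/n}$.

\subsection{Comparison with a lasso-type estimator}

Liu and Luo (2015) estimate the $j$th column by solving
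\begin{equation}\label{scio}
\min_\beta\Big\{\tfrac12\beta^T\Sigma_n\beta-e_j^T\beta+\lambda|\beta|_1\Big\}.
\end{equation}
The solutions of (\ref{lp}) and (\ref{scio}) differ in our examples, but the rates are the same.

\begin{theorem}\label{th:lasso}
Theorems \ref{th:bench}, \ref{th:sqrtp} and \ref{th:main}, and Theorem \ref{th:graph} below, remain true when each $\hat\beta_j$ is a solution of (\ref{scio}).
\end{theorem}

\section{False Hubs in Graphical Model Selection}\label{sec:graph}

Join $i\ne j$ by an edge if $\hat\omega^1_{ij}\ne0$ or $\hat\omega^1_{ji}\ne0$. This is the ``or'' rule of Meinshausen and B\"uhlmann (2006). Let $\hat d$ be the maximum degree of the resulting graph. The true graph has maximum degree less than $s$.

\begin{theorem}\label{th:graph}
With high probability, for all $\lambda$ in the corresponding range:

(i). $\hat d\le s^{C_1\log M}$ under the conditions of Theorem \ref{th:main} (i).

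(ii). $\hat d\ge p/7$ in the model of Theorem \ref{th:sqrtp}, and $\hat d\ge s^{c_1\log M}$ in the model of Theorem \ref{th:main} (ii).
\end{theorem}

The lower bounds come from solving (\ref{lp}) for many columns. In the next definition $\omega_j+\lambda h$ is the solution when $\Sigma_n=\Sigma$, and $y$ is the dual solution.

\begin{definition}
An $s$-certificate for column $j$ consists of a set $A\supseteq S_j$ with $|A|\le s$ and vectors $h,y$ supported on $A$, with $|h|_\infty,|y|_\infty\le5$, such that
\[
\begin{array}{lll}
i\in S_j:&(\Sigma h)_i=-1,\quad(\Sigma y)_i=1,&\omega_{ij}\ge1/s,\quad y_i\ge1/8;\\[2pt]
i\in A\setminus S_j:&(\Sigma h)_i=1,\quad(\Sigma y)_i=1,&h_i\ge1/8,\quad y_i\le-1/8;\\[2pt]
i\notin A:&|(\Sigma h)_i|\le1/2,\quad|(\Sigma y)_i|\le1/2.
\end{array}
\]
An index $k$ is an $s$-hub for a set $J$ if each column $j\in J$ has an $s$-certificate with $k\in A\setminus S_j$.
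\end{definition}

A certificate remains valid if $s$ is increased or if independent variables are added to the model. It also survives sampling.

\begin{proposition}\label{pr:cert}
Suppose that column $j$ has an $s$-certificate, that $\max_i\sigma_{ii}\le\kappa$ and that $\Sigma_{AA}\succeq\kappa^{-1}I$. With probability $1-O(p^{-3})$, for all $\lambda\in\Lambda(s,\kappa)$, each of (\ref{lp}) and (\ref{scio}) has a unique solution, whose entries on $A\setminus S_j$ lie in $[\lambda/16,6\lambda]$.
\end{proposition}

The two examples are as follows.

\begin{proposition}\label{pr:exp}
There is an absolute constant $M_*$ such that, for all large $p$, some $\Omega\in\mathcal U(5,M_*,M_*)$ of dimension at most $p/2$ has a $5$-hub for a set of at least $p/7$ columns.
\end{proposition}

\begin{proposition}\label{pr:tree}
For every $\kappa>1$ there is an integer $R\ge10^4$ with the following property. Let $b\ge2$ and $L\ge1$ be integers and put $s_L=33b^2R^L$. Some $\Omega\in\mathcal W(s_L,200b,\kappa)$ of dimension at most $s_Lb^L$ has an $s_L$-hub for a set of $b^L$ columns.
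\end{proposition}

In Proposition \ref{pr:exp}, an expander graph carries a common factor to all variables, and the hub is the variable with the largest loading.

A well-conditioned matrix has no such factor, and Proposition \ref{pr:tree} uses the nonlinearity of $\ell_1$ minimization instead. Blocks of variables are placed on a $b$-ary tree. Shrinkage of the true coefficients at a leaf forces false selections in the parent block. These force false selections in the grandparent block, and so on up to the root. The $b$ children of a block act on it along orthogonal vectors of mean zero, which keeps the eigenvalues near one. Only the large coordinates of such a vector are selected, so the selected part has nonzero mean, and this mean drives the next step whichever child started it. Each step costs a constant factor in block size, which allows depth of order $\log s$. The $\ell_1$ constraint allows $b$ to be a power of $M$. Hence $M^{\Theta(\log s)}=s^{\Theta(\log M)}$ columns reach the root. For $L\ge2$, the hub is independent of the $j$th variable and all its neighbors, for every $j\in J$.

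\section{Discussion}\label{sec:disc}

The smaller-magnitude rule is an essential part of the spectral norm guarantee for CLIME. The errors that it removes in our examples are biases, present even when $\Sigma_n=\Sigma$. They are of size $O(\lambda)$, so the additional thresholding used by Cai, Liu and Luo (2011) for graph selection also removes them. Our results are consistent with all of theirs.

Several ingredients of the proofs have a history. The column bounds in Lemma \ref{le:col} follow the arguments of Cand\`es and Tao (2007) and Bickel, Ritov and Tsybakov (2009). Proposition \ref{pr:cert} is a primal--dual witness argument in the manner of Wainwright (2009); see Asif and Romberg (2010) for the optimality conditions of the Dantzig selector. The upper bound adapts the weighted estimates of Combes and Thomas (1973) and Agmon (1982) to a primal--dual pair. That an $\ell_1$ term can turn decay into exact vanishing is familiar from variational inequalities (Brezis, 1974). The infeasibility step in Theorem \ref{th:tuning} uses a weak form of a bound of Gluskin (1989), which we prove directly.

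Two questions remain. Theorem \ref{th:main} determines the exponent of $s$ only up to a factor depending on $\kappa$, and we do not know the best constant. Also, Theorem \ref{th:tuning} concerns a common $\lambda$, as in the definition of CLIME. It does not cover column-specific tuning parameters at the noise level.

\section{Proof of Main Results}\label{sec:proof}

Write $E=\Sigma_n-\Sigma$. For fixed $x$, $x^TEx$ has the law of $(x^T\Sigma x)(\chi^2_{n-1}/n-1)$. By polarization and the chi-square tail bound, there is an absolute constant $C_0\ge1$ such that, for $p\ge2$, $\log p\le n$ and fixed vectors $x,x'$,
\begin{equation}\label{conc}
\mathsf P\Big(|x^TEx'|>\varepsilon_n\sqrt{x^T\Sigma x\cdot x'^T\Sigma x'}\Big)\le4p^{-5},\qquad\varepsilon_n=C_0\sqrt{\log p/n}.
\end{equation}
Put $\delta=1/(200\kappa)$. Every $\lambda\in\Lambda(s,\kappa)$ satisfies
\begin{equation}\label{small}
\kappa\varepsilon_n\le\delta\lambda\le\delta/s .
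\end{equation}
If $\Omega\in\mathcal U(s,M,\kappa)$, then $\omega_j^T\Sigma\omega_j=\omega_{jj}\le\kappa$. So with high probability
\begin{equation}\label{event}
|E|_\infty\le\kappa\varepsilon_n\quad\text{and}\quad|E\Omega|_\infty\le\kappa\varepsilon_n .
\end{equation}
When a column $j$ is fixed, we write $S=S_j$ and $\xi=E\omega_j/\lambda$. For every vector $h$,
\begin{equation}\label{resid}
\Sigma_n(\omega_j+\lambda h)-e_j=\lambda(\Sigma_nh+\xi).
\end{equation}
The dual of (\ref{lp}) maximizes $y_j-\lambda|y|_1$ subject to $|\Sigma_ny|_\infty\le1$. Feasible vectors $\beta$ and $y$ are both optimal if and only if
\begin{equation}\label{kkt}
\beta_i(\Sigma_ny)_i=|\beta_i|\quad\text{and}\quad y_i(\Sigma_n\beta-e_j)_i=-\lambda|y_i|\quad\text{for all }i.
\end{equation}

\begin{lemma}\label{le:col}
Let $\Omega\in\mathcal U(s,M,\kappa)$ and $\lambda\in\Lambda(s,\kappa)$, and suppose that (\ref{event}) holds. Then (\ref{lp}) is feasible. If $h=(\hat\beta_j-\omega_j)/\lambda$ and $y$ is dual optimal, then
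\begin{equation}\label{col}
|h|_2\le6\kappa\sqrt s,\qquad|h|_1\le12\kappa s,
\end{equation}
and for all $i$,
\begin{align}
h_i(\Sigma y)_i-y_i(\Sigma h)_i&\ge\tfrac14(|h_i|+|y_i|)-2|h_i|I\{i\in S\},\label{skew}\\
h_i(\Sigma h)_i+y_i(\Sigma y)_i&\le2(|h_i|+|y_i|).\label{energy}
\end{align}
Moreover, $|(\Sigma y)_i|\ge3/4$ whenever $i\notin S$ and $h_i\ne0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:col}.}
We have $|\xi|_\infty\le\delta\le1/2$, so $\omega_j$ is feasible. By (\ref{resid}) and (\ref{kkt}),
\begin{equation}\label{four}
|\Sigma_ny|_\infty\le1,\quad|\Sigma_nh|_\infty\le\tfrac32,\quad y_i(\Sigma_nh)_i\le-\tfrac12|y_i|,\quad h_i(\Sigma_ny)_i=|h_i|\ \ (i\notin S).
\end{equation}
Hence $0=h^T\Sigma_ny-y^T\Sigma_nh\ge|h|_1-2|h_S|_1+|y|_1/2$, and so $|h|_1+|y|_1/2\le2\sqrt s|h|_2$. It follows that
\[
\kappa^{-1}|h|_2^2\le h^T\Sigma h\le\tfrac32|h|_1+|E|_\infty|h|_1^2\le3\sqrt s|h|_2+4\delta|h|_2^2 .
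\]
This gives (\ref{col}) and $|y|_1\le24\kappa s$. By (\ref{small}), $|Eh|_\infty$ and $|Ey|_\infty$ are at most $24\kappa\delta\le1/4$. Substituting $\Sigma_n=\Sigma+E$ in (\ref{four}) gives the other claims.\qed

\noindent{\bf Proof of Theorem \ref{th:bench}.}
If a matrix $B$ has at most $d$ nonzero entries in each row, the Cauchy--Schwarz inequality gives $|Bx|_2^2\le d\sum_{i,j}B_{ij}^2x_j^2$. Thus
\begin{equation}\label{rows}
\|B\|_2\le\sqrt d\,\max_j|Be_j|_2 .
\end{equation}
Let $\Delta=(|\hat\omega^1_{ij}-\omega_{ij}|)$. Since $\Omega$ is symmetric, the absolute error of each of our estimators is entrywise at most $\Delta+\Delta^T$. If the rows of $\Delta$ have at most $d$ nonzero entries, (\ref{col}) and (\ref{rows}) therefore give
\begin{equation}\label{upper}
\|\tilde\Omega-\Omega\|_2\le12\kappa\sqrt{sd}\,\lambda .
\end{equation}
Taking $d=p$ proves the second claim.

For the first claim, split $\hat\Omega^{(0)}-\Omega$ into its parts on and off the support of $\Omega$. The first part has norm at most $12\kappa s\lambda$, by the same argument with $d=s$. The second part is symmetric, and the smaller-magnitude rule bounds its absolute entries by those of $\Delta$. Its spectral norm is at most $\|\Delta\|_{L_1}\le12\kappa s\lambda$.\qed

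The next lemma is the source of the factor $\log M$ in the exponent.

\begin{lemma}\label{le:weight}
Let $\Omega\in\mathcal W(s,M,\kappa)$ with $M\ge2$. Let $\psi$ be a positive vector with $\sum_k|\omega_{ik}|\psi_k\le2M\psi_i$ for all $i$. Put $\Psi=\diag(\psi)$ and $\theta=1/(1024\kappa^4\log M)$. Then
\[
\|\Psi^{-\theta}\Sigma\Psi^\theta-\Sigma\|_2\le\frac1{32\kappa}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:weight}.}
The function $F(z)=\Psi^{-z}\Omega\Psi^z$ is entire, and $\|F(z)\|_2$ depends only on $\operatorname{Re}z$. By the Cauchy--Schwarz inequality,
\[
|F(\tfrac12)x|_2^2\le\sum_i\psi_i^{-1}\Big(\sum_k|\omega_{ik}|\psi_k\Big)\Big(\sum_k|\omega_{ik}||x_k|^2\Big)\le2M^2|x|_2^2 .
\]
Since $F(-\frac12)=F(\frac12)^T$, we have $\|F(\pm\frac12)\|_2\le M^2$. Also $\|F(0)\|_2\le\kappa$. The three lines theorem gives $\|F(z)\|_2\le\kappa M^{4|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1/2$. Hence $\|F(z)-\Omega\|_2\le4\kappa$ on the disc $|z|\le1/(4\log M)$. By the Schwarz lemma,
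\[
\|F(\theta)-\Omega\|_2\le16\kappa\theta\log M=\frac1{64\kappa^3}.
\]
It follows that $\|F(\theta)^{-1}\|_2\le2\kappa$ and $\|F(\theta)^{-1}-\Sigma\|_2\le2\kappa\cdot\kappa/(64\kappa^3)$. This is the claim.\qed

\noindent{\bf Proof of Theorems \ref{th:main} (i) and \ref{th:graph} (i).}
Work on the event (\ref{event}). Let $\Omega_+=(|\omega_{ik}|)$ and $G=\sum_{r\ge0}(\Omega_+/(2M))^r$. The matrix $G$ is symmetric and nonnegative, and its row sums are at most $2$. Define
\[
\psi^{(j)}=G(\one_{S_j}+p^{-1}\one).
\]
This vector satisfies the hypothesis of Lemma \ref{le:weight} and is at least $1$ on $S_j$. Each $S_j$ has at most $s$ elements, and each index lies in at most $s$ of these sets. Hence
\begin{equation}\label{sums}
\sum_j\psi^{(j)}_k\le2(s+1)\ \text{ for all }k,\qquad\sum_k\psi^{(j)}_k\le2(s+1)\ \text{ for all }j.
\end{equation}

Fix $j$ and take $h,y$ from Lemma \ref{le:col}. Put $\phi_i=(\psi_i^{(j)})^{-\theta}$, $\Phi=\diag(\phi)$ and
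\[
T=\sum_i\phi_i^2(|h_i|+|y_i|),\qquad\mathcal E=|\Phi h|_2^2+|\Phi y|_2^2 .
\]
For any vectors $x,x'$ we have $\sum_i\phi_i^2x_i(\Sigma x')_i=(\Phi x)^T(\Phi\Sigma\Phi^{-1})(\Phi x')$. By Lemma \ref{le:weight}, this differs from the symmetric form $(\Phi x)^T\Sigma(\Phi x')$ by at most $|\Phi x|_2|\Phi x'|_2/(32\kappa)$. Multiply (\ref{skew}) and (\ref{energy}) by $\phi_i^2$ and sum over $i$. The symmetric forms cancel in the first sum, and $\phi_i\le1$ on $S$. We obtain
\[
\frac T4\le\frac{\mathcal E}{32\kappa}+2\sqrt{s\mathcal E},\qquad\frac{\mathcal E}{2\kappa}\le2T .
\]
Together these give $\sqrt{\mathcal E}\le64\kappa\sqrt s$.

Now let $k\notin S$ and $h_k\ne0$. By the last claim of Lemma \ref{le:col},
\[
\tfrac34\phi_k\le|\Phi\Sigma y|_2\le2\kappa|\Phi y|_2\le128\kappa^2\sqrt s .
\]
Therefore
\begin{equation}\label{local}
\psi_k^{(j)}\ge(200\kappa^2\sqrt s)^{-1/\theta}\quad\text{whenever $\hat\omega^1_{kj}\ne0$ or $\omega_{kj}\ne0$.}
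\end{equation}
By (\ref{sums}), every row and every column contains at most
\[
d=2(s+1)(200\kappa^2\sqrt s)^{1024\kappa^4\log M}
\]
such positions. Thus $\hat d\le2d$, and (\ref{upper}) holds with this $d$. Since $s,M\ge2$, both claims follow for a suitable $C_1(\kappa)$.\qed

\noindent{\bf Proof of Proposition \ref{pr:cert}.}
Let $\Pi$ be $(\Sigma_{AA})^{-1}$ padded with zeros to size $p\times p$, and let $Q=I-\Sigma\Pi$. The rows of $Q$ indexed by $A$ vanish. The diagonal entries of $\Pi\Sigma\Pi=\Pi$ and of $Q\Sigma Q^T=\Sigma-\Sigma\Pi\Sigma$ are at most $\kappa$. Since $S\subseteq A$, we have $\omega_j=\Pi e_j$, so $\omega_{jj}\le\kappa$ too. By (\ref{conc}), with probability $1-O(p^{-3})$ all entries of $\Pi E$, $QE$, $\Pi E\omega_j$ and $QE\omega_j$ are at most $\kappa\varepsilon_n$ in absolute value. On this event (\ref{small}) gives, for all $x$ supported on $A$,
\[
|\Pi Ex|_\infty,\ |QEx|_\infty\le\delta|x|_\infty,\qquad|\Pi\xi|_\infty,\ |Q\xi|_\infty\le\delta .
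\]
In particular $I+\Pi E$ is invertible on vectors supported on $A$, so $(\Sigma_n)_{AA}$ is invertible.

For $(x,\eta)$ equal to $(h,\xi)$, $(y,0)$ or $(-y,\xi)$, let $\hat x$ be the vector supported on $A$ that solves $\hat x=x-\Pi(E\hat x+\eta)$. Then $|\hat x-x|_\infty\le\delta(|\hat x|_\infty+1)$, which gives $|\hat x-x|_\infty\le7\delta<1/16$. Also
\[
\Sigma_n\hat x+\eta=\Sigma x+Q(E\hat x+\eta).
\]
The right side equals $\Sigma x$ on $A$, and off $A$ its absolute value is at most $1/2+7\delta<1$. Call the three solutions $\hat h$, $\hat y$ and $\hat g$, respectively.

The vector $\beta=\omega_j+\lambda\hat h$ is positive on $S$, because $6\lambda<1/s$. Its entries on $A\setminus S$ lie in $[\lambda/16,6\lambda]$. The vector $\hat y$ is positive on $S$ and negative on $A\setminus S$. By (\ref{resid}), $\beta$ and $\hat y$ are feasible and satisfy (\ref{kkt}), so $\beta$ solves (\ref{lp}). Any other solution also satisfies (\ref{kkt}) with $\hat y$. It must then vanish off $A$ and have the same value of $(\Sigma_n\beta)_A$, so it equals $\beta$.

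Likewise $\beta'=\omega_j+\lambda\hat g$ is positive on $A$, with entries in $[\lambda/16,6\lambda]$ on $A\setminus S$. The vector $\Sigma_n\beta'-e_j$ equals $-\lambda$ on $A$ and is smaller than $\lambda$ in absolute value elsewhere. Hence $\beta'$ solves (\ref{scio}). All solutions of (\ref{scio}) have the same image under $\Sigma_n$, so uniqueness follows in the same way.\qed

\noindent{\bf Proof of Proposition \ref{pr:exp}.}
We use the existence of cubic expanders (see, for example, Friedman, 2008). There is $\mu>0$ such that, for every large even $\nu$, some $3$-regular graph on $\nu$ vertices satisfies
\[
\sum_{u\sim v}(x_u-x_v)^2\ge\mu\sum_u(x_u-\bar x)^2\quad\text{for all }x,
\]
where the first sum is over edges. Take the largest even $\nu\le p/6$, fix a vertex $o$ and put $K=10/\mu$. Let $\Gamma_o=0$, and let $(\Gamma_u)_{u\ne o}$ have density proportional to $\exp\{-\frac K2\sum_{u\sim v}(x_u-x_v)^2\}$ with $x_o=0$. Since $(x_u-x_o)^2\le2\sum_v(x_v-\bar x)^2$,
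\[
\Var(\Gamma_u)=\max_{x\ne0,\ x_o=0}\frac{x_u^2}{K\sum_{v\sim v'}(x_v-x_{v'})^2}\le\frac2{K\mu}=\frac15 .
\]
Let $g,\epsilon_u,\epsilon'_u$ be centered normal variables, independent of each other and of $\Gamma$, with variances $1$, $1-\Var(\Gamma_u)$ and $1$. The vector $X$ has the $3\nu-2$ coordinates
\[
W=4g,\qquad F_u=g+\Gamma_u,\qquad H_u=F_u+\epsilon_u,\qquad Y_u=-H_u+\epsilon'_u\qquad(u\ne o).
\]
With $F_o=W/4$, its precision matrix is given by
\[
X^T\Omega X=F_o^2+K\sum_{u\sim v}(F_u-F_v)^2+\sum_{u\ne o}\Big\{\frac{(H_u-F_u)^2}{\Var(\epsilon_u)}+(Y_u+H_u)^2\Big\}.
\]
Thus $\Omega$ is $5$-sparse, $\|\Omega\|_2\le\|\Omega\|_{L_1}\le6K+5$, and all variances are at most $16$. Put $M_*=\max(6K+5,16)$.

The column of $Y_u$ has entries $1$ at $Y_u$ and $H_u$ and is zero elsewhere. On $A=(Y_u,H_u,W)$ take $h=(-2,-\frac{13}4,\frac38)$ and $y=(2,\frac{11}4,-\frac18)$. Then
\[
h^TX=-2\epsilon_u'-\tfrac54(\Gamma_u+\epsilon_u)+\tfrac14g,\qquad
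y^TX=2\epsilon_u'+\tfrac34(\Gamma_u+\epsilon_u)+\tfrac14g .
\]
Their covariances with $(Y_u,H_u,W)$ are $(-1,-1,1)$ and $(1,1,1)$. Their covariances with any other coordinate are at most $\frac14+\frac54\cdot\frac15=\frac12$ in absolute value. So $W$ is a $5$-hub for $\nu-1\ge p/7$ columns.\qed

\noindent{\bf Proof of Proposition \ref{pr:tree}.}
Choose $R\ge10^4$ so large that $(1\pm27/\sqrt R)^2\in[1/\kappa,\kappa]$.

\emph{Step 1: a recursion for $2\times2$ matrices.} Put
\[
v=\binom23,\qquad m=\binom{-1}{1},\qquad u_*=\binom1{-1},\qquad
Z_*=\one\one^T-vm^T=\begin{pmatrix}3&-1\\4&-2\end{pmatrix}.
\]
Note that $Z_*^Tu_*=m$ and $\|Z_*^{-1}\|_2\le3$. Start with $Z_L=Z_*$ and $u_L=w_L=0$. For $l=L-1,\dots,0$ let $w_l=R^{-1}Z_{l+1}^Tv$. When $l\ge1$, choose $u_l$ with $|u_l|_2\le2$ and define $Z_l$ so that
\begin{equation}\label{rec}
Z_*^Tu_l+10|u_l|_2^2\,w_l=m,\qquad Z_l=Z_*-u_lw_l^T .
\end{equation}
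To see that this is possible, suppose that $|Z_{l+1}|_\infty\le5$, so that $|w_l|_\infty\le25/R$. The vector $u(\tau)=u_*-10\tau(Z_*^T)^{-1}w_l$ satisfies $|u(0)|_2^2=2$ and $|u(4)|_2^2\le4$. So $|u(\tau)|_2^2=\tau$ for some $\tau\in[0,4]$, and we take $u_l=u(\tau)$. Then $|Z_l-Z_*|_\infty\le50/R$, and the induction continues.

\emph{Step 2: the model.} Take a complete $b$-ary tree with leaves at level $0$ and root at level $L$. Let $r$ be the least integer with $11^r\ge b$, and put $a_l=11^rR^{L-l}$.

A leaf $c$ carries a block $B_c$ of $a_0$ coordinates and one further coordinate $j_c$. A node $c$ at level $l\ge1$ carries a block $B_c$ of $11a_l$ sites, indexed by $\mathbb Z_{11}^{r+1}\times\{1,\dots,R^{L-l}\}$, with two coordinates at each site. If $f$ is a function on the sites of a block and $B$ is a vector or matrix with two rows, then $f\otimes B$ equals $f(x)B$ at site $x$ and is zero outside the block.

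Label the children of each node by distinct vectors in $\mathbb Z_{11}^r$. For a node $c$ with label $\alpha$, let $D_c$ be the set of sites in its parent's block whose index $(x_0,\dots,x_r)$ satisfies $x_0=\sum_{i=1}^r\alpha_ix_i$. Let $f_c$ equal $1$ on $D_c$ and $-1/10$ on the other sites of that block. If the parent is at level $l$, then $|D_c|=a_l$, and $|D_c\cap D_{c'}|=a_l/11$ for distinct siblings $c,c'$. Therefore
\begin{equation}\label{orth}
f_c^T\one=0,\qquad f_c^T\one_{D_c}=a_l,\qquad f_c^T\one_{D_{c'}}=0,\qquad f_c^Tf_{c'}=0 .
\end{equation}
For a node $c$ at level $l<L$, define
\[
\begin{array}{lll}
U_c=\one_{B_c}/a_0,&V_c=f_c\otimes v-e_{j_c},&\text{if }l=0,\\[3pt]
U_c=(\one\otimes u_l)/a_l\ \text{ on }B_c,\quad&V_c=f_c\otimes v,&\text{if }l\ge1,
\end{array}
\]
and set
\[
N=\sum_cV_cU_c^T,\qquad\Sigma=(I+N)(I+N)^T .
\]
By (\ref{orth}), all the vectors $U_c$ and $V_c$ are mutually orthogonal. Hence $N^2=0$ and
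\begin{equation}\label{omega}
\Omega=(I-N)^T(I-N)=I-N-N^T+\sum_c|V_c|_2^2\,U_cU_c^T .
\end{equation}

We have $|V_c|_2^2\le16a_{l+1}$ and $|U_c|_2^2\le44/a_l$. So $\|N\|_2\le27/\sqrt R$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Since $|V_c|_\infty\le3$ and $|U_c|_1\le32$, the absolute row sums of $N$ are at most $96b$. Since $|V_c|_1\le11a_{l+1}$ and $|U_c|_\infty\le2/a_l$, its absolute column sums are at most $1$. Thus $\|\Omega\|_{L_1}\le2(1+96b)\le200b$.

Every block has at most $a_0\le11bR^L$ coordinates. By (\ref{omega}), a row of $\Omega$ meets only the blocks of one node, its parent and its children, and at most one further coordinate. So it has at most $3ba_0\le s_L$ nonzero entries. The dimension is at most $2b^L(a_0+1)\le s_Lb^L$.

\emph{Step 3: the certificates.} Fix a leaf $c_0$ with path $c_0,c_1,\dots,c_L$ to the root, and let $j=j_{c_0}$. By (\ref{omega}), $\omega_j=e_j+\one_{B_{c_0}}/a_0$, so $S=\{j\}\cup B_{c_0}$. Let $A$ consist of $S$ and the coordinates at the sites in $D_{c_0},\dots,D_{c_{L-1}}$. Then $|A|\le3a_0\le s_L$, and $\omega_{ij}\ge1/s_L$ on $S$.

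Define the two-column matrix $Z=(h,y)$, supported on $A$, as follows. Its row $j$ is $2m^T$. Each row in $B_{c_0}$ is $(1+2/a_0)m^T-w_0^T$. On $B_{c_l}$, for $l\ge1$, it equals $\one_{D_{c_{l-1}}}\otimes Z_l$. By Step 1, the entries of $h$ and $y$ have the required signs and sizes.

We compute $\Sigma Z=P+NP$, where $P=Z+N^TZ$. By (\ref{orth}), $V_c^TZ=0$ unless $c$ is on the path, and
\[
V_{c_0}^TZ=a_0w_0^T-2m^T,\qquad V_{c_l}^TZ=a_lw_l^T\quad(1\le l<L).
\]
Hence row $j$ of $P$ is $2m^T$, each row of $P$ in $B_{c_0}$ is $m^T$, and
\[
P=\one_{D_{c_{l-1}}}\otimes Z_l+\one\otimes u_lw_l^T\quad\text{on }B_{c_l},\ l\ge1 .
\]
All other rows of $P$ vanish. It follows that $U_c^TP=0$ off the path, that $U_{c_0}^TP=m^T$, and by (\ref{rec}) that
\[
U_{c_l}^TP=u_l^TZ_l+11|u_l|_2^2w_l^T=u_l^TZ_*+10|u_l|_2^2w_l^T=m^T\quad(1\le l<L).
\]
Thus $\Sigma Z=P+\sum_{l<L}V_{c_l}m^T$. Its rows in $S$ all equal $m^T=(-1,1)$. At a site in $D_{c_{l-1}}$ it equals
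\[
Z_l+u_lw_l^T+vm^T=\one\one^T .
\]
At any other site of $B_{c_l}$ it equals $u_lw_l^T-vm^T/10$, whose entries are at most $50/R+3/10<1/2$ in absolute value. All remaining rows vanish. So $(A,h,y)$ is an $s_L$-certificate.

Finally, a site of the root block with $x_0=\dots=x_r=0$ belongs to $D_c$ for every child $c$ of the root. Either of its coordinates is a hub for all $b^L$ columns $j_c$.\qed

\noindent{\bf Proof of Theorems \ref{th:sqrtp}, \ref{th:main} (ii) and \ref{th:graph} (ii).}
Suppose that $\Omega\in\mathcal U(s,M,\kappa)$ has an $s$-hub $k$ for a set $J$. By Proposition \ref{pr:cert} and a union bound, with high probability $\hat\omega^1_{kj}\ge\lambda/16$ for all $j\in J$ and $\lambda\in\Lambda(s,\kappa)$. In particular $\hat d\ge|J|$. For $j\in J$ we have $\omega_{kj}=0$, and the entries of $\tilde\Omega$ satisfy $|\tilde\omega_{kj}|\ge t|\hat\omega^1_{kj}|-|\hat\omega^1_{jk}|$. Taking the Euclidean norm over $j\in J$ gives
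\begin{equation}\label{lower}
\|\tilde\Omega-\Omega\|_2\ge\frac{t\lambda}{16}\sqrt{|J|}-|(\hat\beta_k)_J|_2 .
\end{equation}
On the event (\ref{event}), the last term is at most $6\kappa\sqrt s\,\lambda$ by (\ref{col}).

For Theorem \ref{th:sqrtp}, take the model of Proposition \ref{pr:exp} and add independent standard normal variables to reach dimension $p$. Since $16\sqrt7<50$, (\ref{lower}) gives the claim for $p\ge p_0(t)$.

For Theorem \ref{th:main} (ii), apply Proposition \ref{pr:tree} with
\[
b=\lfloor M^{1/4}\rfloor,\qquad L=\Big\lfloor\frac{\log s}{4\log R}\Big\rfloor .
\]
If $M_0$ is large, then $b\ge2$, $L\ge1$, $200b\le M$, $s_L\le33s^{3/4}\le s$ and $s_Lb^L\le s^{\log M}\le p$. After padding as before, $\Omega\in\mathcal W(s,M,\kappa)$. Also $\log b\ge(\log M)/8$ and $L\ge\log s/(8\log R)$. With $c_1=1/(256\log R)$ and $x=s^{c_1\log M}$, this gives $|J|=b^L\ge x^4$. Enlarge $M_0$ so that $x\ge\max\{s,16(1+6\kappa)/t\}$. The right side of (\ref{lower}) is then at least $(tx^2/16-6\kappa x)\lambda\ge x\lambda$.\qed

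\noindent{\bf Proof of Theorem \ref{th:tuning}.}
We first choose a base model of dimension at most $p/2$. In case (i) it is the model of Proposition \ref{pr:exp}, and we put $\kappa=M_*$. In case (ii) put $\kappa=2$, take $R$ from Proposition \ref{pr:tree}, and let $b=R^{\lceil6/\gamma\rceil}$. Let $L$ be the least integer with $b^L\ge n^{1+\gamma/2}$. The base model consists of independent copies of the models of Proposition \ref{pr:tree}, one for each depth $l=1,\dots,L$. Its sparsity is at most $s_L=O(n^{\gamma/3})$, and its dimension is $O(n^{1+5\gamma/6})$.

Add one independent variable, indexed by $0$, with a small constant variance $\rho^2\le1$. Fill the remaining coordinates, at least $p/3$ of them, with independent standard normal variables, and call their index set $\mathcal I$. The result belongs to the stated class for a constant $M$. Proposition \ref{pr:cert} still applies with the above $\kappa$, whatever the value of $\rho$. Let $\lambda_-=200C_0\kappa^2\sqrt{\log p/n}$.

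\emph{Small $\lambda$.} We may write $\Sigma_n=n^{-1}\mathbb X^T\mathbb X$, where $\mathbb X$ has $n-1$ independent $N(0,\Sigma)$ rows. Denote its columns by $x_i$, and put $\tau=\sqrt{(\gamma/2)\log n}$. For large $n$, a standard normal variable exceeds $\tau$ with probability at least $n^{-\gamma/2}$. For a fixed unit vector $z$, therefore,
\[
\mathsf P\Big(\max_{i\in\mathcal I}x_i^Tz\le\tau\Big)\le\exp(-n^{1+\gamma/2}/3).
\]
The unit sphere has a $1/n$-net of size at most $(3n)^n$. With probability tending to one, $|x_i|_2\le2\sqrt n$ for all $i\in\mathcal I$ and $|x_0|_2\le2\rho\sqrt n$. A union bound then shows that, with probability tending to one, $\max_{i\in\mathcal I}x_i^Tz\ge\tau|z|_2/2$ for all $z$.

Suppose that $\beta$ is feasible for column $0$ with $\lambda\le1/2$, and put $z=\mathbb X\beta/n$. Then $x_0^Tz\ge1/2$, so $|z|_2\ge1/(4\rho\sqrt n)$. Also $x_i^Tz\le\lambda$ for $i\in\mathcal I$. Hence $\lambda\ge\tau/(8\rho\sqrt n)$, and this exceeds $\lambda_-$ for a suitable $\rho=\rho(\gamma)$. It remains to consider $\lambda\ge\lambda_-$.

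\emph{Intermediate $\lambda$.} Let $\lambda_-\le\lambda\le\lambda_0$, where $\lambda_0\le1/35$ is a constant to be chosen. By (\ref{conc}), with high probability $\omega_k$ is feasible for every column $k$ of the base model. The last term of (\ref{lower}) is then at most $|\omega_k|_1\le M$. In case (i), $\lambda_-\sqrt p\to\infty$, so the error tends to infinity uniformly in this range.

In case (ii), take $\lambda_0\le1/(7s_1)$, and let $l\le L$ be the largest index with $\lambda\le1/(7s_l)$. Applying (\ref{lower}) to the tree of depth $l$ shows that the error is at least $t\lambda b^{l/2}/16-M$. If $l=L$, then $\lambda b^{l/2}\ge n^{\gamma/4}$. If $l<L$, then $\lambda R^l>c'$, where $c'=1/(231b^2R)$. Since $b\ge R^4$, this gives $\lambda b^{l/2}\ge\lambda R^{2l}\ge c'^2/\lambda_0$. For small $\lambda_0$ and large $n$, the error is at least $1$ in both cases.

\emph{Large $\lambda$.} Let $\lambda>\lambda_0$ and $i\in\mathcal I$. With probability tending to one, $|E|_\infty\le\lambda_0/2$, and then $(1-\lambda_0/2)e_i$ is feasible for column $i$. Thus $|\tilde\omega_{ii}|=|\hat\omega^1_{ii}|\le1-\lambda_0/2$, whereas $\omega_{ii}=1$. The theorem follows with $c=\lambda_0/2$.\qed

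\noindent{\bf Proof of Theorem \ref{th:lasso}.}
Proposition \ref{pr:cert} already covers (\ref{scio}). The only other properties of $\hat\beta_j$ used in the proofs of these theorems are (\ref{col}) and (\ref{local}).

On the event (\ref{event}), the objective in (\ref{scio}) equals $\frac12(\beta-\omega_j)^T\Sigma_n(\beta-\omega_j)+\lambda\xi^T\beta+\lambda|\beta|_1$ up to a constant, with $|\xi|_\infty\le1/2$. So a minimizer exists. For $h=(\hat\beta_j-\omega_j)/\lambda$, the optimality conditions give
\[
|\Sigma_nh|_\infty\le\tfrac32,\qquad h_i(\Sigma_nh)_i\le-\tfrac12|h_i|\quad(i\notin S).
\]
Since $h^T\Sigma_nh\ge0$, we get $|h|_1\le4|h_S|_1$. Hence $\kappa^{-1}|h|_2^2\le\frac32\sqrt s|h|_2+16\delta|h|_2^2$. This gives $|h|_2\le3\kappa\sqrt s$ and $|h|_1\le12\kappa s$, so (\ref{col}) holds and $|Eh|_\infty\le1/4$.

It follows that $h_i(\Sigma h)_i$ is at most $-|h_i|/4$ off $S$ and at most $2|h_i|$ on $S$. For $\Omega\in\mathcal W(s,M,\kappa)$, summing with the weights $\phi_i^2$ used before gives $|\Phi h|_2^2/(2\kappa)\le2\sqrt s|\Phi h|_2$. If $k\notin S$ and $h_k\ne0$, then $|(\Sigma h)_k|\ge1/4$, and so
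\[
\phi_k/4\le|\Phi\Sigma h|_2\le2\kappa|\Phi h|_2\le8\kappa^2\sqrt s .
\]
This proves (\ref{local}).\qed

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.} Princeton University Press.
\item Asif, M. S. and Romberg, J. (2010). On the LASSO and Dantzig selector equivalence. \emph{Proc.\ Conf.\ Information Sciences and Systems.}
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann.\ Statist.} 37, 1705--1732.
\item Brezis, H. (1974). Solutions with compact support of variational inequalities. \emph{Russian Math.\ Surveys} 29, 103--108.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J.\ Amer.\ Statist.\ Assoc.} 106, 594--607.
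\item Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann.\ Statist.} 44, 455--488.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann.\ Statist.} 35, 2313--2351.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm.\ Math.\ Phys.} 34, 251--270.
\item Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem.\ Amer.\ Math.\ Soc.} 195, no.\ 910.
\item Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math.\ USSR-Sb.} 64, 85--96.
\item Hein\"avaara, O., Lepp\"a-aho, J., Corander, J. and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.
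\item Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. \emph{J.\ Multivariate Anal.} 135, 153--162.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Ann.\ Statist.} 34, 1436--1462.
\item Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. \emph{J.\ Mach.\ Learn.\ Res.} 14, 3385--3418.
\item Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans.\ Inform.\ Theory} 55, 2183--2202.
\item Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. \emph{J.\ Mach.\ Learn.\ Res.} 11, 2261--2286.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J.\ Mach.\ Learn.\ Res.} 7, 2541--2563.
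\end{list}

\end{document}
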